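# Estimation of Sparsity-Induced Weak Factor Models with More Factors Than Time Periods

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sparsity-induced weak factor (sWF) model, the $k$th factor loads on $N^{\alpha_k}$ of the $N$ units. Such a model has room for almost $N$ factors, whereas principal components can extract at most $T$, the number of periods. This paper shows that the number of factors is no obstacle when each unit loads on boundedly many of them. A polynomial-time estimator recovers all the exponents $\alpha_k$, with uniform error $O(1/\log N)$, from $T\asymp\log N$ periods. It thus finds every diverging eigenvalue of the covariance matrix up to a constant factor, although their number can be exponential in the rank of the sample covariance matrix. If the weakest factor exceeds a constant size, it also recovers the exact number of factors and the loading space. The factors may be correlated and the errors dependent in both dimensions. No eigenvalue gap, rotation restriction or pure variable is required. We impose a leverage bound, which is automatic for a fixed number of factors, for orthogonal loadings, and for generic loadings. We prove that neither this bound nor the order $\log N$ can be dispensed with. For generic loadings we also recover the support of every factor, however the supports overlap.

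**Keywords.** Sparsity-induced weak factor models, Diverging exponents, Many factors, Short panels, Spectrum estimation, Group factor structure.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) identifies common shocks with the diverging eigenvalues of a large covariance matrix. Its statistical theory, as in Bai (2003), was built for a few factors that each move most of the panel. Later work allows the eigenvalues to diverge at different rates and treats these rates as measures of factor strength (Bailey et al., 2021). This paper asks how much of the spectrum of strengths can be learned from a short panel.

### 1.1 Weak factors, sparsity, and the number of factors

Consider the model

$$x_t=Bf_t+e_t,\qquad t=1,\dots,T, \tag{1}$$

with $x_t\in\mathbb R^N$ and $f_t\in\mathbb R^r$. Uematsu and Yamagata (2023), henceforth UY, introduced the sWF model, in which the $k$th column of $B$ has $N_k=N^{\alpha_k}$ nonzero entries. They estimate all $r$ exponents under three restrictions:

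- The number of factors is fixed.
- The loadings are sparse in the principal components (PC) rotation.
- The exponents are large and close to one another. With $T=N^\tau$, their conditions imply $\alpha_r+\tau>1$ and $\alpha_1<2\alpha_r$.

The first restriction is hard to reconcile with sparsity. A factor of strength $\alpha<1$ occupies a vanishing share of the panel, which leaves room for $N^{1-\alpha}$ factors like it. UY themselves find a factor confined to eight hardware firms, and nothing suggests that this industry is unique. Moreover, a fixed $r$ forces a diverging gap after the $r$th eigenvalue, while the absence of such a gap in data is a main reason to study weak factors.

A more natural panel has, say, one market factor, $N^{0.3}$ country factors, $N^{0.5}$ industry factors and $N^{0.9}$ factors for small clusters of firms. Each firm loads on four factors, yet $r$ can be far larger than $T$. The sample covariance matrix then has too few nonzero eigenvalues to display the factors, and the normalization $F'F/T=I_r$ is infeasible. Even the factor paths, if observed, would span all of $\mathbb R^T$.

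### 1.2 Contributions

Theorem 1 removes all three restrictions. If each unit loads on boundedly many factors and a leverage bound holds, then $C\log N$ periods suffice to estimate every $\alpha_k$ with error $O(1/\log N)$. The constant does not depend on $r$, which can be of order $N$. The individual factors need not be identified. Even for fixed $r$, the theorem covers all $\alpha_r>0$ and $\tau>0$.

The difficulty is that a small relative error in a strong factor can exceed the entire signal of a weak one. We therefore build, for each size $n$, a matrix in which all factors larger than $n$ have comparable weight. Its eigenvalues count these factors, even when the covariance matrix has no gap.

Theorem 2 treats generic loadings on an arbitrary pattern of nested, crossed or coinciding groups. It recovers each group up to a small fraction of its members. It also recovers each factor path, up to mixing with the factors whose groups contain its own.

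Theorems 3 and 4 give the limits. The order $\log N$ is necessary. More surprisingly, the usual rank condition for weak factors is insufficient once $r$ is a constant multiple of $T$. Without the leverage bound, a sparse factor of strength $0.99$ can be undetectable from polynomially many periods.

These are results on what is possible. The estimators run in polynomial time, but the degree of the polynomial is a large constant, and we do not propose them for routine use.

### 1.3 Related work

Bai and Ng (2023), Choi and Yuan (2024) and Fan et al. (2024) extend PC theory to weaker factors. The last of these allows $r$ to grow but requires $T\gtrsim r$. The closest result on exponents is by Wei and Zhang (2024), who dispense with UY's rotation. They assume a fixed $r$, $\alpha_r>1/2$, $N^{1-\alpha_r}/\sqrt T\to0$, and nonzero loadings bounded away from zero. Chen and Lam (2024) estimate strengths without sparsity, again from extracted components.

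Bing et al. (2020) allow $r>T$, but require independent errors and two pure variables for each factor. A panel in which every unit loads on a market factor has no pure variable for any other factor. Qiao et al. (2025) learn tree-shaped hierarchies.

Covariance thresholding (Bickel and Levina, 2008; Fan et al., 2013) gives an additive error that grows with the densest row being thresholded, so it does not resolve much smaller eigenvalues. Cai et al. (2015) treat jointly sparse spikes in white noise. Kong and Valiant (2017) estimate a general spectrum in an averaged sense.

Model (1) with sparse rows is also a dictionary learning model. Arora et al. (2014) assume nearly independent random supports. Awasthi and Vijayaraghavan (2018) study arbitrary and semirandom supports with negligible noise. Bhaskara and Tai (2019) approximate worst-case data by a larger dictionary. Here the noise is dependent and as large as the signal, and Theorem 1 holds even when no dictionary is identifiable.

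We borrow three ideas. Searching a loading space for sparse vectors appears in Spielman et al. (2012) and Freyaldenhoven (2020). Lemma 2(a) adapts the perceptron covering argument of Zhang (2002). Selecting representatives by a self-representing linear program follows Bittorf et al. (2012).

### 1.4 Organization and notational remarks

Section 2 defines the model, Section 3 the estimators, and Section 4 states the results. Section 5 concludes. The proofs are in the Supplementary Material.

For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\lambda_k$ is the $k$th largest eigenvalue. For $g\in\mathbb R^T$, let $\|g\|_T^2=g'g/T$. A vector is $m$-sparse if it has at most $m$ nonzero entries. The Jaccard metric on nonempty finite sets is $\rho(U,V)=|U\triangle V|/|U\cup V|$. It satisfies $|U\setminus V|\le\rho(U,V)|U|$.

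## 2 Sparsity-Induced Weak Factor Models with Many Factors

Write (1) as $X=FB'+E$, where $X$ is $T\times N$. Let $b_k$ and $F_k$ be the $k$th columns of $B$ and $F$. Let $S_k$ be the support of $b_k$ and $N_k=|S_k|=N^{\alpha_k}$, ordered so that $N_1\ge\dots\ge N_r\ge1$. For $r<k\le N$, put $N_k=1$ and $\alpha_k=0$. The number $r\ge0$ and the supports are unknown.

We replace the bound on $r$ by a bound on the number of factors per unit:

$$|b_{ik}|\le1,\qquad\text{and each unit lies in at most } s \text{ of the sets } S_k. \tag{2}$$

We replace the diagonality of $B'B$ by the rank condition that is standard for weak factors (Bai and Ng, 2023; Wei and Zhang, 2024):

$$\|Ba\|_2^2\ge\kappa\sum_{k\le r}N_ka_k^2\qquad\text{for all }a\in\mathbb R^r. \tag{3}$$

By (2) and the Cauchy–Schwarz inequality, the reverse inequality holds with $s$ in place of $\kappa$. Suppose that $f_t$ and $e_t$ are uncorrelated, with $M^{-1}I\preceq\Sigma_f\preceq MI$ and $\Sigma_e\preceq MI$. Weyl's inequalities then give

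$$\kappa N_k/M\le\lambda_k(\Sigma_x)\vee1\le(s+1)MN_k,\qquad k=1,\dots,N. \tag{4}$$

The exponents therefore describe the whole diverging spectrum. Our conditions need only hold in some rotation of the model, and the estimators do not know which.

## 3 Estimation

The estimators use $s$, $\kappa$ and the bounds $M$, $L$, $K$ of Section 4, which we treat as known. They also use a target accuracy $\varepsilon\in(0,1)$.

### 3.1 Covariance profiles

Let $\widehat\Sigma=X'X/T$. For a threshold $\omega\in(0,1)$, set

$$D=2M(s+1),\qquad A=(5MD)^{1/2},\qquad Q=\lceil3MD/\omega^2\rceil,\qquad m=\lceil10M^2/\omega^2\rceil .$$

Consider the small portfolios

$$\mathcal W=\{w=(\omega/D)j:\ j\in\mathbb Z^N,\ \|j\|_1\le Q,\ w'\widehat\Sigma w\le5M\}.$$

The *profile* of $w$ is the vector $\widehat\Sigma w$ with all entries of modulus at most $\omega$ set to zero. Let $\mathcal V$ be the set of nonzero profiles, so that $|\mathcal V|\le(2N+1)^Q$. For $v\in\mathcal V$, let $U_v$ be its support and $n_v=|U_v|$.

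Every $b_k$ turns out to be close to a profile. Most profiles, however, mix several factors with noise.

### 3.2 Estimating the exponents

Set

$$\Lambda=2sAL,\qquad\theta=\kappa/(4s\Lambda^2),\qquad\eta=\varepsilon^2\theta/(8s^2A\Lambda),$$

and take the constants $\omega$, $R$ and $n_0$ from Lemma 3. Let $i$ range over units, $v$ over $\mathcal V$, and $u$ over profiles with $n_u\ge n_0$. Find any $y_v\ge0$, $\pi_{iv}\ge0$ and $c_{uv}$ such that

$$\sum_{v:\,i\in U_v}y_v\le s,\qquad\sum_i\pi_{iv}\le\Lambda y_v,\qquad\sum_vn_v\pi_{iv}\le\Lambda, \tag{5}$$

$$|c_{uv}|\le\sum_{i\in U_u}\pi_{iv},\qquad c_{uv}=0\ \text{ if }\ n_v<\kappa n_u/(2R), \tag{6}$$

$$\Big\|u-\sum_vc_{uv}v\Big\|_1\le2\eta n_u. \tag{7}$$

This is a linear feasibility problem of polynomial size. The weights $y$ select a fractional family of profiles that covers no unit more than $s$ times. That family must reproduce every profile of size at least $n_0$ without using much smaller ones. The variables $\pi$ limit how heavily each selected profile is used.

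For integers $n\ge n_0$, define

$$G_n=\sum_{v:\,n_v\ge n}\frac{y_v}{n_v}\,vv',\qquad\hat d(n)=\#\{j:\lambda_j(G_n)\ge\theta\}.$$

Let $\widehat N_k$ be the largest $n\ge n_0$ with $\hat d(n)\ge k$, or $1$ if there is none. The estimators are

$$\hat\alpha_k=\log\widehat N_k/\log N,\qquad\hat r=\hat d(n_0).$$

Let $\widehat P$ be the projector onto the leading $\hat r$ eigenvectors of $G_{n_0}$, and $P$ the projector onto the column space of $B$.

### 3.3 Estimating the supports and the factors

For this estimator take $\omega=c_0\varepsilon^2$ and $\zeta=C_0\omega^{1/2}$, where $c_0$ is small and $C_0$ is large, both depending only on $(s,M,K)$. Put $\gamma_j=10^j\omega^{1/2}$ and $L_0=24K^2$.

For a set of units $U$ and $\gamma>0$, let $\mathcal H(U,\gamma)$ consist of the $h\in\mathbb R^N$ with $\|h\|_1\le L_0$, $\|h\|_\infty\le\omega/m$ and

$$|h'v|\le\zeta\quad\text{for all }v\in\mathcal V\text{ with }|U\setminus U_v|\ge\gamma|U|.$$

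These are diversified portfolios that are hedged against every profile that fails to cover $U$. Call a tuple of profiles $(v_1,\dots,v_q)$ *$(U,\gamma)$-certified* if there are $h_1,\dots,h_q\in\mathcal H(U,\gamma)$ with $|h_k'v_l-1\{k=l\}|\le\zeta$ for all $k,l$. This is again a linear feasibility problem.

1. Let $\mathcal I$ be the collection of sets $U_v$ such that the single profile $v$ is $(U_v,\gamma_0)$-certified.
2. For $U\in\mathcal I$ and $1\le j\le2s+1$, call $(U,j)$ *isolated* if no $V\in\mathcal I$ has $\gamma_j<\rho(U,V)\le\gamma_{j+1}$. Its *ball* is $\{V\in\mathcal I:\rho(U,V)\le\gamma_j\}$. Keep one isolated pair for each ball that is maximal under inclusion.
3. For each kept pair, find a longest $(U,3\gamma_j)$-certified tuple of length at most $s$ among the profiles with $\rho(U_v,U)\le\gamma_j$. For each member $v$, with its portfolio $h$, output the support $U_v$ and the factor path $Xh$.

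Denote the outputs by $(\widehat S_k,\widehat F_k)$.

## 4 Theory

Throughout, $s,M,L\ge1$, $\kappa\in(0,1]$ and $\nu>0$ are fixed, and $N\ge2$.

**Assumption 1** (Factors and errors)**.** The vector $z_t=(f_t',e_t')'$ is a linear process $\sum_{\ell\ge0}\Psi_\ell\xi_{t-\ell}$ with $\sum_\ell\|\Psi_\ell\|_2\le M^{1/2}$. The entries of $\{\xi_t\}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $M$. Moreover, $\mathbb Ef_te_t'=0$ and $\Sigma_f\succeq M^{-1}I$.

**Assumption 2** (Factor loadings)**.** Conditions (2) and (3) hold. There are weights $\mu_{ik}\ge0$, with $\sum_i\mu_{ik}\le L$ for each $k$ and $\sum_kN_k\mu_{ik}\le L$ for each $i$, such that

$$|a_k|\le\sum_i\mu_{ik}|(Ba)_i|\qquad\text{for all }k\le r\text{ and all }m\text{-sparse }a. \tag{8}$$

**Assumption 3** (Generic loadings)**.** Condition (2) holds with arbitrary nonrandom supports. The loadings $b_{ik}$, $i\in S_k$, are independent and have densities bounded by $K$.

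Assumption 1 contains the factor and error processes of UY and implies $\|\Sigma_z\|_2\le M$. Assumption 3 allows different distributions and nonzero means.

We call (8) the *leverage bound*. It holds if each factor has a mimicking portfolio with absolute weights $\mu_{ik}$. The bounds on $\mu$ then say that these portfolios have bounded gross exposure and do not all rely on the same units. In the main cases of interest it is not an additional restriction.

**Proposition 1.** *Suppose that (2) holds. Then Assumption 2 holds for any $m$, with $\kappa$ and $L$ independent of $m$ and $N$, in each of the following cases:*

*(a) $B'B$ is diagonal and $\|b_k\|_2^2\ge\kappa N_k$, with $r$ arbitrary;*

*(b) condition (3) holds and $r$ is bounded;*

*(c) Assumption 3 holds and $N_r\ge C(m,s,K,\nu)\log N$, with $r$ arbitrary. Here the conclusion holds with probability at least $1-N^{-\nu}$.*

Case (a) is the model of UY with bounded loadings and any number of factors.

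### 4.1 The exponents and the number of factors

**Theorem 1** (All exponents)**.** *There are constants $m$ and $C$, depending only on $(s,M,\kappa,L,\nu,\varepsilon)$, with the following property. If Assumptions 1 and 2 hold and $T\ge C\log N$, then with probability at least $1-N^{-\nu}$ the system (5)–(7) is feasible and every solution satisfies:*

*(a) $N_k/C\le\widehat N_k\le CN_k$ for all $k=1,\dots,N$. Consequently $\widehat N_k\asymp\lambda_k(\Sigma_x)\vee1$ uniformly in $k$, and*

$$\max_{1\le k\le N}|\hat\alpha_k-\alpha_k|\le\frac{\log C}{\log N}.$$

*(b) $\#\{k\le r:N_k\ge C\}\le\hat r\le r$.*

*(c) If $N_r\ge C$, then $\hat r=r$ and $\|\widehat P-P\|_2\le\varepsilon$.*

Part (a) places no lower bound on $N_r$. The eigenvalues may decline from order $N$ to order one without any gap, and each is still estimated at its correct index.

**Remark 1.** The rate $1/\log N$ cannot be improved under these assumptions. In a one-factor model, arbitrarily small loadings can be added on $N_1$ further units. This changes $\alpha_1$ by $\log2/\log N$ and changes the law of $X$ by arbitrarily little.

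**Remark 2.** In case (c), $\|X\widehat P-FB'\|_{\rm F}\le\varepsilon\|X\|_{\rm F}+\|EP\|_{\rm F}$, and $\mathbb E\|EP\|_{\rm F}^2\le MTr$. The common component is therefore estimated with mean squared error $O_p(\varepsilon^2+r/N)$.

### 4.2 Factor selection

**Theorem 2** (Supports and factors)**.** *There is a constant $C=C(s,M,K,\nu)$ with the following property. If Assumptions 1 and 3 hold and $T\wedge N_r\ge C\varepsilon^{-8}\log N$, then with probability at least $1-N^{-\nu}$ the procedure of Section 3.3 has exactly $r$ outputs. They can be labeled so that, for all $k\le r$,*

$$|\widehat S_k\triangle S_k|\le\varepsilon N_k,\qquad\Big\|\widehat F_k-\sum_lH_{kl}F_l\Big\|_T^2\le\varepsilon .$$

*Here $|H_{kl}|\le C$, and $H_{kl}=0$ unless $|S_k\setminus S_l|\le\varepsilon N_k$. The indices split into blocks of size at most $s$ such that each diagonal block of $H$ has an inverse of norm at most $C$.*

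In particular, if no other support nearly contains $S_k$, then the structural factor $F_k$ is estimated up to scale. The remaining mixing cannot be resolved by sparsity. If $S_k\subset S_l$, replacing $(F_k,b_l)$ by $(F_k+cF_l,\,b_l-cb_k)$ changes neither $X$ nor, for generic $c$, the supports. We make no claim that the power of $\varepsilon$ is optimal.

### 4.3 Lower bounds

In this subsection all entries of $F$ and $E$ are independent standard normal. Two priors on $B$ are *indistinguishable* if the total variation distance between the resulting laws of $X$ tends to zero as $N\to\infty$.

**Theorem 3** (Number of periods)**.** *Let $0<\alpha<1/2$ and $T\le c\log N$, where $c<1-2\alpha$. The model with no factor is indistinguishable from a one-factor model with a uniformly random support of size $\lfloor N^\alpha\rfloor$. This holds whether the nonzero loadings equal one or are independent and uniform on $[-1,1]$.*

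**Theorem 4** (Leverage)**.** *For every $\alpha\in(0,1)$ there is $\tau>0$ such that, for $T\le N^\tau$, there are two indistinguishable priors with the following properties. Under both, (2) and (3) hold with $s=3$ and $\kappa=1/72$, and every factor loads on at least $N^\alpha$ units. One prior has $r$ factors and the other has $r+1$.*

Thus, without (8), no estimator can tell whether $\lambda_{r+1}(\Sigma_x)$ equals one or is at least $N^\alpha/72$.

## 5 Conclusion

The number of periods needed to estimate an sWF model depends on how many factors affect one unit and on the leverage needed to isolate a factor. With both bounded, order $\log N$ periods are necessary and sufficient for the whole spectrum of strengths, however many factors the panel contains.

Three questions remain open. The first is whether the enumeration of profiles can be replaced by a fast search. The proof of Theorem 1 applies to any subfamily of $\mathcal V$ that contains the profiles $v^k$ of Lemma 2(a). The second is the sharp dependence on $s$ and $L$. The third is distribution theory for the estimated factors when $r>T$.

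# Supplementary Material

## A Proofs of the Main Results

The lemmas are in Section B. The event $\mathcal E$ is defined in Lemma 1. The profiles $v^k$, the vectors $a^v$ and the sets $O_v$ are those of Lemma 2. We write $U^k$ for the support of $v^k$.

### A.1 Proof of Theorem 1

*Proof.* We work on $\mathcal E$. For vectors $z_j$ and numbers $y_j\ge0$, $n_j>0$, the inequality $(z'x)^2\le\|z\|_1\sum_i|z_i|x_i^2$ gives the Schur bound

$$\Big\|\sum_j\frac{y_j}{n_j}z_jz_j'\Big\|_2\le\max_j\frac{\|z_j\|_1}{n_j}\cdot\max_i\sum_jy_j|z_{ji}|. \tag{A.1}$$

Let $d(x)=\#\{k\le r:N_k\ge x\}$ and $R'=4R/\kappa^2$. We show that the system is feasible and that every solution satisfies

$$d(R'n)\le\hat d(n)\le d(n/R)\qquad\text{for all }n\ge n_0. \tag{A.2}$$

(First step: feasibility.) By (3) and Lemma 2(a), $\kappa N_k\le\|b_k\|_2^2\le|U^k|+4\omega^2N_k$. Since $\omega\le\eta\le\kappa/4$,

$$\kappa N_k/2\le|U^k|\le N_k,\qquad\|v^k-b_k\|_1\le2\omega N_k. \tag{A.3}$$

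In particular $v^k\in\mathcal V$. With $\beta^u$ from Lemma 3, put

$$y_v=\#\{k:v^k=v\},\qquad\pi_{iv}=2sA\sum_{k:v^k=v}\mu_{ik},\qquad c_{uv}=\sum_{k:v^k=v}\beta^u_k .$$

Then (5) follows from (2), $U^k\subset S_k$ and the bounds on $\mu$. Constraint (6) follows from Lemma 3(a),(b) and (A.3). Lemma 3(a) also gives $\sum_kN_k|\beta^u_k|\le\Lambda n_u$. By Lemma 3(c) and (A.3), the left side of (7) is therefore at most $(\eta+2\omega\Lambda)n_u\le2\eta n_u$.

From now on, $(y,\pi,c)$ is an arbitrary solution.

(Second step: the upper bound.) For $n_v\ge n$, let $z_v=v-B\beta^v$, so that $\|z_v\|_1\le\eta n_v$. Summing over these $v$, and using (5) and Lemma 3(a),

$$\sum_vy_v|v_i|\le sA,\qquad\sum_vy_v|\beta_k^v|\le2sA\sum_i\mu_{ik}\sum_{v:\,i\in U_v}y_v\le s\Lambda .$$

Hence $\sum_vy_v|z_{vi}|\le sA+s^2\Lambda\le2s^2\Lambda$.

Suppose that $x$ is orthogonal to every $b_k$ with $N_k\ge n/R$. Then $v'x=z_v'x$ by Lemma 3(b), and (A.1) yields

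$$x'G_nx\le2s^2\Lambda\eta\|x\|_2^2\le\varepsilon^2\theta\|x\|_2^2. \tag{A.4}$$

These $x$ form a subspace of codimension $d(n/R)$. Since $\varepsilon<1$, the Courant–Fischer theorem gives $\hat d(n)\le d(n/R)$.

(Third step: the lower bound.) Let $k$ range over the $d(R'n)$ indices with $N_k\ge R'n$. By (A.3), $|U^k|\ge2Rn/\kappa\ge n_0$, so (6) and (7) apply to $u=v^k$. Write $c_{kv}$ for its coefficients. They vanish unless $n_v\ge n$. By (2), (5) and (6),

$$\sum_k|c_{kv}|\le s\Lambda y_v,\qquad\sum_vn_v|c_{kv}|\le\Lambda N_k. \tag{A.5}$$

Put $\tilde b_k=\sum_vc_{kv}v$ and $z_k=b_k-\tilde b_k$. Then $\|z_k\|_1\le4\eta N_k$ by (7) and (A.3). Also

$$\sum_k|z_{ki}|\le s+s\Lambda\sum_vy_v|v_i|\le2s^2A\Lambda .$$

By (A.1), the matrix with columns $z_k/\sqrt{N_k}$ has squared norm at most $8s^2A\Lambda\eta\le\kappa/4$. Together with (3), this shows that $x=\sum_ka_k\tilde b_k$ satisfies

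$$\|x\|_2^2\ge(\kappa/4)\sum_kN_ka_k^2 .$$

In particular, the $\tilde b_k$ are linearly independent.

Now write $x=\sum_vg_vv$ with $g_v=\sum_ka_kc_{kv}$. By the Cauchy–Schwarz inequality and (A.5), $g_v^2\le s\Lambda y_v\sum_k|c_{kv}|a_k^2$. So $g_v=0$ unless $y_v>0$ and $n_v\ge n$, and

$$\sum_{v:\,y_v>0}\frac{n_vg_v^2}{y_v}\le s\Lambda^2\sum_kN_ka_k^2\le\frac{\|x\|_2^2}{\theta}.$$

A second application of the Cauchy–Schwarz inequality gives

$$\|x\|_2^4=\Big(\sum_vg_v\,v'x\Big)^2\le\frac{\|x\|_2^2}{\theta}\,x'G_nx .$$

Thus $x'G_nx\ge\theta\|x\|_2^2$ on a subspace of dimension $d(R'n)$. This proves (A.2).

(Fourth step: conclusions.) If $\widehat N_k\ge n_0$, then $d(\widehat N_k/R)\ge k$, so $\widehat N_k\le RN_k$. Otherwise $\widehat N_k=1\le N_k$.

If $N_k\ge R'n_0$, then $n=\lfloor N_k/R'\rfloor$ satisfies $\hat d(n)\ge k$, so $\widehat N_k\ge N_k/(2R')$. Otherwise $\widehat N_k\ge1\ge N_k/(R'n_0)$. With (4), this proves (a). Part (b) is (A.2) at $n=n_0$.

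For (c), note that $\theta\widehat P\preceq G_{n_0}$. Hence (A.4) gives $\|\widehat P(I-P)\|_2\le\varepsilon$. For orthogonal projectors of equal rank, this norm equals $\|\widehat P-P\|_2$. □

### A.2 Proof of Theorem 2

*Proof.* We work on $\mathcal E$ and the event of Lemma 4, each taken with $\nu+1$ in place of $\nu$. The assumption on $N_r$ gives $m\le\omega N_r$ and $L_0/N_r\le\omega/m$. Below, $C$ depends only on $(s,M,K)$, and $\omega$ is small in terms of these constants.

(First step: profiles cover the supports of their factors.) If $i\in S_k\setminus U_v$, then either $i\in O_v$ or $|(Ba^v)_i|\le(s+2)\omega$. Lemma 4(a) and $|a^v_k|\le A$ therefore give

$$|a_k^v|\,|S_k\setminus U_v|\le C\omega N_k. \tag{A.6}$$

Similarly, $|b_{ik}|\le2\omega$ on $S_k\setminus U^k$, so $\rho(U^k,S_k)\le(4K+1)\omega\le\gamma_0$.

By Lemma 2(b), any $h$ with $\|h\|_1\le L_0$ and $\|h\|_\infty\le\omega/m$ satisfies

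$$|h'v-h'Ba^v|\le C\omega\qquad\text{for all }v\in\mathcal V. \tag{A.7}$$

(Second step: true factors are certified.) Let $h^k$ be the portfolio in Lemma 4(b). It satisfies both norm bounds. Since $\|a^v\|_1\le m^{1/2}A\le C/\omega$, (A.7) gives $|h^{k\prime}v|\le|a_k^v|+C\omega$.

Suppose that $\gamma\ge\gamma_0$, $|U|\ge N_k/2$ and $|U\setminus S_k|\le\gamma|U|/2$. If $|U\setminus U_v|\ge\gamma|U|$, then $|S_k\setminus U_v|\ge\gamma_0N_k/4$, and (A.6) gives $|a^v_k|\le C\omega^{1/2}$. Taking $C_0$ large, we obtain

$$h^k\in\mathcal H(U,\gamma),\qquad|h^{k\prime}v^l-1\{k=l\}|\le\omega^2+2L_0\omega\le\zeta. \tag{A.8}$$

(Third step: what a certificate implies.) Let $h\in\mathcal H(U,\gamma)$ and $v\in\mathcal V$. Define

$$\mathcal A=\{k:|U\setminus S_k|<\gamma|U|\},\qquad\mathcal B_v=\{k:|S_k\setminus U_v|\le\gamma_0N_k\}.$$

For $k\notin\mathcal A$, the hedging constraint applies to $v^k$, so $|h'b_k|\le\zeta+2L_0\omega$. Since $\sum_k|h'b_k|\le sL_0$, it follows that

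$$\sum_{k\notin\mathcal A}(h'b_k)^2\le C\omega^{1/2}.$$

For $k\notin\mathcal B_v$, (A.6) gives $|a_k^v|\le C\omega^{1/2}$. Combining these bounds with $\|a^v\|_2\le A$ and (A.7), we find that for any index set $\mathcal C\supset\mathcal A\cap\mathcal B_v$,

$$\Big|h'v-\sum_{k\in\mathcal C}(h'b_k)a_k^v\Big|\le C\omega^{1/4}. \tag{A.9}$$

Next, $Xh-\sum_{k\in\mathcal A}(h'b_k)F_k=Zc$, where $Z=(F,E)$ and $c$ stacks $(h'b_k\,1\{k\notin\mathcal A\})_k$ and $h$. Here $\|c\|_2^2\le C\omega^{1/2}$ and $\|c\|_1\le(s+1)L_0$. By (B.1),

$$\Big\|Xh-\sum_{k\in\mathcal A}(h'b_k)F_k\Big\|_T^2\le C\omega^{1/2}. \tag{A.10}$$

(Fourth step: the balls.) By (A.8), every $U^k$ belongs to $\mathcal I$. Conversely, let $U=U_v\in\mathcal I$. Its certificate has $h'v\ge1-\zeta$, so $\mathcal A\cap\mathcal B_v$ is nonempty by (A.9). Hence $\rho(U,S_k)\le2\gamma_0$ for some $k$.

For any $U$, at most $s$ indices satisfy $\rho(U,S_k)<1/(s+1)$, because $s+1$ such supports would share a unit. We take $\omega$ so small that $\gamma_{2s+2}+2\gamma_0<1/(s+1)$. The members of $\mathcal I$ within $2\gamma_0$ of a given $S_k$ have distances to $U$ in at most two of the intervals $(\gamma_j,\gamma_{j+1}]$. There are $2s+1$ intervals, so every $U\in\mathcal I$ belongs to an isolated pair.

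Suppose that the balls of isolated pairs $(U,j)$ and $(U',j')$ intersect, with $j\le j'$. Every member of the first is within $3\gamma_{j'}$ of $U'$, and so lies in the second by isolation. The maximal balls therefore partition $\mathcal I$.

For a kept pair $(U,j)$, let $\mathcal C=\{k:\rho(U^k,U)\le\gamma_j\}$. These sets partition $\{1,\dots,r\}$, and

$$\rho(S_k,U)\le1.1\gamma_j\ \text{ for }k\in\mathcal C,\qquad\rho(S_k,U)>9\gamma_j\ \text{ for }k\notin\mathcal C. \tag{A.11}$$

In particular $|\mathcal C|\le s$.

(Fifth step: multiplicities.) Take $\gamma=3\gamma_j$. By (A.8) and (A.11), the tuple $(v^k)_{k\in\mathcal C}$ is certified, and $\mathcal C\subset\mathcal A$.

Conversely, let $\rho(U_v,U)\le\gamma_j$ and $k\in\mathcal A\cap\mathcal B_v$. Then $|U\setminus S_k|<3\gamma_j|U|$ and $|S_k\setminus U|\le\gamma_0N_k+2\gamma_j|U|$. So $\rho(S_k,U)\le6\gamma_j$, and $k\in\mathcal C$ by (A.11).

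Thus (A.9) applies with this $\mathcal C$. For a certified tuple of length $q\le s$, let $H_{\mathcal C}=(h_l'b_k)$ be $q\times|\mathcal C|$ and $A_{\mathcal C}=(a_k^{v_l})$ be $|\mathcal C|\times q$. Then

$$\|H_{\mathcal C}A_{\mathcal C}-I_q\|_2\le C\omega^{1/4}\le1/2 .$$

This forces $q\le|\mathcal C|$. A longest tuple therefore has $q=|\mathcal C|$, and then $\|H_{\mathcal C}^{-1}\|_2\le2\|A_{\mathcal C}\|_2\le2s^{1/2}A$.

Label its members by $\mathcal C$ in any order, and set $H_{kl}=h_k'b_l\,1\{l\in\mathcal A\}$. By (A.11), both $|\widehat S_k\triangle S_k|$ and, for $l\in\mathcal A$, $|S_k\setminus S_l|$ are at most $C\gamma_jN_k\le C\omega^{1/2}N_k$. With (A.10) and $\omega=c_0\varepsilon^2$, the theorem follows. □

### A.3 Proof of Theorem 3

*Proof.* We use the standard second moment argument for sparse mixtures (Ingster, 1997). Choose $c'\in(c,1-2\alpha)$. With probability tending to one, $\|F_1\|_2^2\le c'\log N$. Condition on such an $F_1$.

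Let $b$ and $\tilde b$ be independent draws from the prior, with supports $S$ and $\tilde S$ of size $n=\lfloor N^\alpha\rfloor$. The second moment of the likelihood ratio is

$$\mathbb E\exp(\|F_1\|_2^2\,b'\tilde b)\le\mathbb E\,N^{c'|S\cap\tilde S|}\le(1+nN^{c'-1})^n\le\exp(N^{2\alpha+c'-1})\to1 .$$

The second inequality holds because the hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963, Theorem 4). The chi-squared divergence thus tends to zero, uniformly over such $F_1$. □

### A.4 Proof of Theorem 4

*Proof.* Discarding periods cannot increase the total variation distance, so we take $T=\lfloor N^\tau\rfloor$. The construction has two parts. A chain of growing blocks absorbs one factor at the cost of a tiny change in one variance. A binary tree then hides this change.

(First step: the priors.) Let $\ell=\lceil2\log_2T\rceil$. Take a path $1\to2\to\dots\to\ell\to o$, where $o$ is the root of a complete binary tree with between $4T$ and $8T$ leaves. Depth is measured from vertex $1$.

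Each vertex $u$ has a factor $F_u$ and a block of $m_u=\lceil N^\alpha\rceil100^{\mathrm{depth}(u)}$ units. All units in the block have common component $g_u/3$, defined below. The total size of the blocks is at most $N^\alpha T^C$ for an absolute constant $C$, which is below $N$ for small $\tau$. The remaining units have zero loadings.

In the binary tree, both priors have

$$g_u=F_u+\sum_{c\text{ child of }u}(1+\vartheta_c)F_c .$$

Here the $\vartheta_c$ are independent $N(0,T^{-2})$ at the leaves and zero elsewhere.

On the path, $g_k=p_kF_k+q_kF_{k+1}$, with $F_{\ell+1}=F_o$. The first prior has $p_k=1$ and $q_k=2$. The second has

$$p_1=0,\qquad q_k=(5-p_k^2)^{1/2},\quad p_{k+1}=2/q_k\quad(k<\ell),\qquad q_\ell=2 .$$

So $F_1$ is absent under the second prior, which has one factor fewer. Since $1-p_{k+1}^2=(1-p_k^2)/(5-p_k^2)$, we have $4/5\le p_k^2\le1$ for $k\ge2$, and $1-p_\ell^2\le4^{1-\ell}$.

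We condition both priors on $\max_c|\vartheta_c|\le1/2$. This changes the laws by $o(1)$, so we ignore it when bounding their distance. Condition (2) then holds with $s=3$.

To check (3), put $y_u=m_u^{1/2}a_u$. On the block of any vertex whose factor is present, the Euclidean norm of $3Ba$ is the modulus of a linear form in $y$. The coefficient of $y_u$ in this form is at least $2/\sqrt5$. The coefficients of the children have Euclidean norm at most $\sqrt5/10$. Each vertex has at most one parent, so

$$3\|Ba\|_2\ge(2/\sqrt5-\sqrt5/10)\|y\|_2\ge\|y\|_2/2 .$$

Factor $u$ loads on at most $2m_u$ units, which gives (3) with $\kappa=1/72$.

(Second step: the tree does not reveal $F_o$.) Under both priors, $X$ is obtained from $(g_u)$ by adding the same noise. It suffices to compare the laws of $(g_u)$. Let $Y$ collect the $g_u$ of the binary tree. The law of $(Y,F_o)$ is the same under both priors.

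Let $W$ be the matrix of leaf factors, which is part of $Y$. The singular values of a $T\times p$ standard Gaussian matrix, $p\ge T$, lie within $\sqrt p\pm1.5\sqrt T$ with probability at least $1-2e^{-T/8}$. We may therefore condition on a $W$ whose $T$ singular values lie in $[1,5\sqrt T]$.

Given $W$, the pair $(Y,F_o)$ is an affine function of a standard Gaussian vector, consisting of $T\vartheta$ and the non-leaf factors of the binary tree. For a unit vector $y\in\mathbb R^T$, choose $x$ with $Wx=y$ and $\|x\|_2\le1$. Shift $\vartheta$ by $x$, and shift each non-leaf $F_u$ by

$$(-1)^{\mathrm{height}(u)}\sum_{c\text{ leaf below }u}x_cF_c .$$

This leaves $Y$ unchanged and moves $F_o$ by $\pm y$. The shift of the Gaussian vector has squared norm at most $T^2+8T\cdot25T=201T^2$. The component of that vector in the direction of the shift is independent of $Y$. Hence

$$\mathrm{Var}(y'F_o\mid Y)\ge\sigma^2:=1/(201T^2).$$

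Conditionally on $Y$, $F_o$ is thus Gaussian with covariance at least $\sigma^2I$. We can realize it as $F_o=\phi+\sigma\psi$, where $\psi\sim N(0,I_T)$ is independent of $(\phi,Y)$. Since $F_o\sim N(0,I_T)$, we have $\phi\sim N(0,(1-\sigma^2)I_T)$.

(Third step: the chain.) Given $\phi$, the variables $g_1,\dots,g_\ell$ are independent of $Y$. It therefore suffices to compare the laws of $(\phi,g_1,\dots,g_\ell)$. These consist of $T$ independent copies of a centered Gaussian vector. Under both priors,

$$\mathrm{Var}(g_k)=5,\quad\mathrm{Cov}(g_k,g_{k+1})=2\quad(k<\ell),\qquad\mathrm{Cov}(g_\ell,\phi)=2(1-\sigma^2),$$

and all other cross-covariances vanish. Only $\mathrm{Var}(g_\ell)=4+p_\ell^2$ differs, by at most $4^{1-\ell}\le4T^{-4}$.

So the other variables have the same law under both priors, and $g_\ell$ has the same conditional mean given them. Its conditional variances differ by at most $4T^{-4}$. Both are at least $4\sigma^2$, because $\psi$ enters only $g_\ell$. The Kullback–Leibler divergence is therefore at most $T(T^{-4}/\sigma^2)^2=O(T^{-3})$. Pinsker's inequality completes the proof. □

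### A.5 Proof of Proposition 1

*Proof.* (a) Condition (3) is immediate. Since $a_k=b_k'Ba/\|b_k\|_2^2$, we can take $\mu_{ik}=|b_{ik}|/\|b_k\|_2^2$ and $L=s/\kappa$.

(b) The matrix $\mathrm{diag}(N_k)^{-1}B'B$ has entries bounded by one and determinant at least $\kappa^r$. By Cramer's rule, its inverse has entries bounded by $C=r!/\kappa^r$. Hence $|(B'B)^{-1}_{kl}|\le C/N_l$, and by symmetry $|(B'B)^{-1}_{kl}|\le C/(N_k\vee N_l)$.

Let $\mu_{ik}$ be the modulus of the $(k,i)$ entry of the left inverse $(B'B)^{-1}B'$. Then (8) holds for all $a$, and $\mu_{ik}\le C\sum_{l:\,i\in S_l}(N_k\vee N_l)^{-1}$. So $L=Cr^2$ suffices.

(c) Apply Lemma 4(a) with $\omega=1/4$ and $x=|a_k|/(8K)$. At least half of the units in $S_k$ have $|(Ba)_i|>|a_k|/(8K)$. So (8) holds with $\mu_{ik}=16K\,1\{i\in S_k\}/N_k$ and $L=16Ks$.

For (3), let $y_i=(b_{ik}/\sqrt{N_k})_k$. These vectors are independent, with $\|y_i\|_2^2\le s/N_r$. A density bounded by $K$ has variance at least $\sigma_0^2=1/(12K^2)$, so $\sum_i\mathbb Ey_iy_i'\succeq\sigma_0^2I$. The matrix Chernoff bound (Tropp, 2012) gives $\sum_iy_iy_i'\succeq(\sigma_0^2/2)I$ except with probability $r\exp\{-\sigma_0^2N_r/(8s)\}$. This is (3). □

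## B Related Lemmas and the Proofs

**Lemma 1.** *Let $Z=(F,E)$ and $\delta=\omega^2/\{16M(s+1)^2\}$. Suppose that Assumption 1 and (2) hold and $T\ge C(s,M,\nu)\,\omega^{-4}\log N$. Then the event $\mathcal E=\{\|Z'Z/T-\Sigma_z\|_{\max}\le\delta\}$ has probability at least $1-N^{-\nu}$. On $\mathcal E$,*

$$\big|\,\|Zc\|_T^2-c'\Sigma_zc\,\big|\le\delta\|c\|_1^2\qquad\text{for all }c\in\mathbb R^{r+N}. \tag{B.1}$$

*Proof.* Let $c$ be a sum or difference of two coordinate vectors. Then $Zc=\Gamma\xi$, where $\xi$ stacks the innovations, $\Gamma$ has $T$ rows, and $\|\Gamma\|_2\le2\sum_\ell\|\Psi_\ell\|_2\le2M^{1/2}$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathbb P(|\xi'W\xi-\mathbb E\xi'W\xi|>x)\le2\exp\{-c_M\min(x^2/\|W\|_{\rm F}^2,\ x/\|W\|_2)\}.$$

It extends to our infinite sequence by truncating the lags. With $W=\Gamma'\Gamma$ and $x=\delta T$, the bound is $2\exp(-c_M'\delta^2T)$. There are $r+N\le(s+1)N$ coordinates, so polarization and a union bound give the first claim. The second is immediate. □

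**Lemma 2.** *Suppose that Assumption 1 and (2) hold. On $\mathcal E$:*

*(a) For each $k\le r$, some $w\in\mathcal W$ has a profile $v^k$ that is supported in $S_k$ and satisfies $\|v^k-b_k\|_\infty\le2\omega$.*

*(b) Every $v\in\mathcal V$ has $\|v\|_\infty\le A$. There are an $m$-sparse $a^v$ with $\|a^v\|_2\le A$ and a set $O_v$ of at most $m$ units such that $|v_i-(Ba^v)_i|\le(s+2)\omega$ for all $i\notin O_v$.*

*Proof.* By (B.1), $\widehat\Sigma_{ii}\le M(s+1)+\delta(s+1)^2\le D$.

(a) Write $q(w)=w'\widehat\Sigma w$ and $\Phi(w)=q(w)/2-w'b_k$. Suppose that $\|w\|_1\le Q\omega/D\le4M/\omega$. We have $Xw=Zc$, where $c$ stacks $B'w$ and $w$. Moreover, $\delta\|c\|_1^2\le M$ and $c'\Sigma_zc\ge(w'b_k)^2/M$. So (B.1) gives

$$(w'b_k)^2\le M\{q(w)+M\},\qquad\text{and hence}\qquad\Phi(w)\ge-M .$$

Start from $w=0$. While some coordinate of the gradient $\widehat\Sigma w-b_k$ exceeds $\omega$ in modulus, move that coordinate of $w$ by $\omega/D$ in the direction of descent. Each move lowers $\Phi$ by at least $\omega^2/(2D)$. After $Q$ moves we would have $\Phi\le-3M/2$, so the process stops earlier.

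At the final point, $\|\widehat\Sigma w-b_k\|_\infty\le\omega$ and $\Phi(w)\le0$. The latter gives $q^2\le4M(q+M)$, so $q\le5M$ and $w\in\mathcal W$. Thresholding at $\omega$ removes all entries outside $S_k$ and changes the others by at most $\omega$.

(b) Let $v$ be the profile of $w$ and put $g=Xw$, so that $\|g\|_T^2\le5M$. The Cauchy–Schwarz inequality gives $\|\widehat\Sigma w\|_\infty\le A$.

Let $\chi=Z'g/T$, with parts $\chi_f$ and $\chi_e$. Then $\widehat\Sigma w=B\chi_f+\chi_e$. For any index set $I$ with $|I|\le m$, (B.1) gives $\|Z_I'Z_I/T\|_2\le M+m\delta\le2M$. Hence $\|\chi_I\|_2^2\le10M^2\le A^2$.

Since $m\omega^2\ge10M^2$, fewer than $m$ entries of $\chi$ exceed $\omega$ in modulus. Let $a^v$ retain these entries of $\chi_f$, and let $O_v$ index these entries of $\chi_e$. For $i\notin O_v$, the discarded factors contribute at most $s\omega$. The error term and the thresholding contribute at most $\omega$ each. □

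**Lemma 3.** *Given $\eta\in(0,1)$, there are $\omega\le\eta/(2\Lambda)$, $R\ge1$ and an integer $n_0\ge2$, depending only on $(s,M,L,\eta)$, with the following property. Under Assumptions 1 and 2 and on $\mathcal E$, each $u\in\mathcal V$ with $n_u\ge n_0$ has a vector $\beta^u\in\mathbb R^r$ such that:*

*(a) $|\beta_k^u|\le2sA\sum_{i\in U_u}\mu_{ik}$ for all $k$;*

*(b) $\beta^u_k=0$ if $N_k<n_u/R$;*

*(c) $\|u-B\beta^u\|_1\le\eta n_u$.*

*Proof.* Choose an integer $J$ with $(s+2)\Lambda/J\le\eta/3$. Next choose $\omega\le\eta/(2\Lambda)$ with $2(s+1)\Lambda\omega J^J\le\eta/3$, which fixes $m$. Finally put $R=6(s+1)Am/\eta$ and $n_0=\lceil Rm/\omega\rceil$. Write $n=n_u$, $U=U_u$ and $a=a^u$.

If $N_k\ge n/R$, then $\mu_{ik}\le L/N_k\le L\omega/m$. The entries of $Ba$ are bounded by $sA$ everywhere, and by $(s+2)\omega\le sA\omega$ outside $U\cup O_u$. So (8) gives

$$|a_k|\le sA\sum_{i\in U}\mu_{ik}+\Lambda\omega .$$

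Let $\mathcal K=\{k:N_k\ge n/R,\ |a_k|>2\Lambda\omega\}$. For $k\in\mathcal K$, the last display implies $|a_k|\le2sA\sum_{i\in U}\mu_{ik}$. Consequently

$$\sum_{k\in\mathcal K}N_k|a_k|\le\Lambda n. \tag{B.2}$$

Define levels $\ell_j=2\Lambda\omega J^j$ for $j=0,\dots,J$. By (B.2), there is $j<J$ such that the band $\mathcal K_j=\{k\in\mathcal K:\ell_j<|a_k|\le\ell_{j+1}\}$ satisfies $\sum_{k\in\mathcal K_j}N_k|a_k|\le\Lambda n/J$. Put

$$\beta_k^u=a_k\,1\{k\in\mathcal K,\ |a_k|>\ell_{j+1}\}.$$

Then (a) and (b) hold.

The vector $u-B\beta^u$ vanishes outside $V=U\cup\bigcup_{k:\beta^u_k\ne0}S_k$. By (B.2), $|V|\le n+\Lambda n/\ell_{j+1}$.

Let $O$ be the union of $O_u$ and the sets $S_k$ with $a_k\ne0$ and $N_k<n/R$. Then $|O|\le m+mn/R\le2mn/R$, and the entries of $u-B\beta^u$ on $O$ are bounded by $(s+1)A$. For $i\in V\setminus O$,

$$|u_i-(B\beta^u)_i|\le(s+2)\omega+s\ell_j+\sum_{k\in\mathcal K_j}|b_{ik}a_k|,$$

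and $(s+2)\omega\le\ell_j$. Summing over units gives

$$\frac{\|u-B\beta^u\|_1}{n}\le(s+1)\Big(\ell_J+\frac\Lambda J\Big)+\frac\Lambda J+\frac{2(s+1)Am}{R}\le\eta .\qquad\square$$

**Lemma 4.** *Let $\omega\in(0,1)$ and $m\ge1$. Suppose that Assumption 3 holds and $N_r\ge C(s,K,\nu)(m\omega^{-2}+\omega^{-4})\log N$. With probability at least $1-N^{-\nu}$, the following hold for all $k\le r$:*

*(a) For every $m$-sparse $a$ with $a_k\ne0$ and every $x\ge0$,*

$$\#\{i\in S_k:|(Ba)_i|\le x\}\le(2Kx/|a_k|+\omega)N_k .$$

*(b) There is $h^k\in\mathbb R^N$, supported in $S_k$, with $\|h^k\|_\infty\le L_0/N_k$ and $|h^{k\prime}b_l-1\{k=l\}|\le\omega^2$ for all $l$.*

*Proof.* (a) Fix $k$ and the support $I\ni k$ of $a$. For $i\in S_k$, conditioning on the other entries of row $i$ gives $\mathbb P(|(Ba)_i|\le x)\le2Kx/|a_k|$.

The rows are independent, and the slabs $\{y\in\mathbb R^I:|a'y|\le x\}$ have VC dimension $O(m)$. By symmetrization and Sauer's lemma, the largest deviation of the empirical frequency from its mean has expectation at most $C(m\log N/N_k)^{1/2}\le\omega/2$. By the bounded differences inequality, it exceeds $\omega$ with probability at most $\exp(-\omega^2N_k/2)$. Neither step requires identical distributions. A union bound over the at most $(sN)^{m+1}$ choices of $(k,I)$ proves (a).

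(b) For $i\in S_k$, put

$$h_i^k=\frac{b_{ik}-\mathbb Eb_{ik}}{\sum_{j\in S_k}\mathrm{Var}(b_{jk})}.$$

Each variance is at least $1/(12K^2)$, so $|h_i^k|\le L_0/N_k$. The product $h^{k\prime}b_l$ has mean $1\{k=l\}$ and is a sum of $N_k$ independent terms bounded by $L_0/N_k$. By Hoeffding's inequality, it deviates from its mean by more than $\omega^2$ with probability at most $2\exp\{-\omega^4N_k/(2L_0^2)\}$. A union bound over $(k,l)$ completes the proof. □
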